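# The Trace Complexity of Degree Statistics for Network Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network inference is the task of learning a hidden contact graph from traces, that is, from the times at which its vertices are reached by independent epidemics. Recovering every edge of an $n$-vertex graph can take nearly $n^2$ traces, so one often settles for statistics of the degree sequence. The degrees are known to be estimable from about $n$ traces, but it was not known whether so many are needed. In this paper, we show that they are: approximating even the maximum degree within a constant factor requires $\Omega(n/\log^4 n)$ traces. In contrast, the number of edges of any connected graph can be estimated within $1\pm\varepsilon$, in polynomial time, from $O(\varepsilon^{-2}\log n)$ traces. This case is the boundary of a sharp transition. The moment $\sum_v d_v^s$ has a constant-factor approximation from $O(\log n)$ traces when $0<s\le1$, and requires polynomially many traces for every $s>1$.

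## 1 Introduction

The network over which a contagion spreads is often hidden, while the times at which individuals are reached are recorded. This happens for news passing between blogs [Gomez-Rodriguez et al., 2010] and for infectious diseases [Di Lauro et al., 2020]. The infection times of one outbreak form a *trace*, and the number of traces that an inference task requires is its *trace complexity*.

Most of the theory concerns recovery of the whole graph. For continuous-time cascades on graphs of maximum degree $\Delta$, Abrahao et al. [2013] proved that $O(n\Delta\log n)$ traces suffice and that $\Omega(n\Delta/\log^2\Delta)$ can be necessary. When cascades reach every vertex, they showed that $\mathrm{poly}(\Delta)\log n$ traces suffice. Bounds of the latter form also hold under correlation decay [Netrapalli and Sanghavi, 2012] or incoherence [Daneshmand et al., 2014].

Since these bounds are prohibitive when degrees are large, Abrahao et al. asked which properties of a network can be determined from a moderate number of traces. Their example was the degree distribution. They estimate the degree of a vertex from the cascades that start there, which takes $O(n)$ traces for a given vertex and $O(n\log n)$ for all vertices at once. They gave no lower bound for this task.

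Later work showed that far fewer traces are enough in special cases. If a few well-separated vertices have degree $n^{a}$ and all others have degree $n^{o(1)}$, then a constant number of traces locates the former when $a>3/4$ [Mossel and Sridhar, 2024], and in fact when $a>1/2$ [Brandenberger et al., 2025]. For $a<1/2$, Mossel and Sridhar proved a lower bound of order $\log n/\log\log n$. Dreveton et al. [2026] study a planted dense subgraph from a single cascade. For general connected graphs we know of no polynomial lower bound for any degree statistic, and no subpolynomial upper bound even for the number of edges.

Here we settle the trace complexity of degree estimation up to logarithmic factors, and we determine exactly which moments $M_s=\sum_v d_v^s$, $s>0$, can be approximated from $n^{o(1)}$ traces. For arbitrary connected graphs, our results are as follows.

| Statistic | Accuracy | Number of traces |
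|---|---|---|
| Number of edges, $M_1/2$ | $1\pm\varepsilon$ | $O(\varepsilon^{-2}\log n)$ |
| $M_s$ with $0<s<1$ | a constant factor | $O(\log n)$ |
| $M_s$ with $s>1$ | any constant factor | $n^{\Omega(1)}$ |
| One degree, maximum degree, or degree sequence | any constant factor | $\widetilde\Theta(n)$ |

The first line may be compared with direct access to the graph. There, estimating the number of edges takes $\Omega(\sqrt n)$ degree and neighbour queries [Goldreich and Ron, 2008]; see Eden et al. [2017] for higher moments.

Section 2 describes the model. In Section 3, we express the number of edges as a quadratic functional of the hazard rates, and in Section 4 we estimate this functional without identifying any edge. Section 5 contains the upper bounds and Section 6 the lower bounds. Proofs are in Appendix A, and the standard facts they use are in Appendix B.

## 2 Background

**Cascade Data.** Let $G=([n],E)$ be a simple graph with $n\ge2$, degrees $d_v$, and adjacency rows $a_v\in\{0,1\}^n$. In a cascade, one vertex is the source and each edge receives an independent $\mathrm{Exp}(1)$ delay. The infection time $T_v$ is the length of a shortest path from the source to $v$, and the trace is $(T_v)_{v\in[n]}$. This is the model of Abrahao et al. [2013] with transmission probability one. We observe $m$ traces $T^1,\dots,T^m$, generated with independent delays.

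**Hazards.** Write $X_u(t)=\mathbf 1\{T_u<t\}$. By memorylessness, an uninfected vertex $v$ becomes infected at rate
$$\lambda_v(t)=a_v\cdot X(t),$$
the number of its infected neighbours. For every nonnegative predictable process $\phi$, the counting-process martingale [Aalen et al., 2008] gives
$$\mathbb E\big[\phi(T_v)\mathbf 1\{T_v>0\}\big]=\mathbb E\int_0^{T_v}\phi(t)\lambda_v(t)\,dt.\tag{2.1}$$
Fernández et al. [2020] treat this identity as a Stein operator, and assess a hazard by its largest violation over a class of test functions. We use a discrepancy of this kind, with test functions $X_1,\dots,X_n$.

**Accuracy.** An estimate of $x>0$ is *within a factor* $\kappa$ if it lies in $[x/\kappa,\kappa x]$. Unless a confidence level is specified, an estimator must succeed with probability at least $2/3$ on every connected graph on $[n]$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

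## 3 Stein Equations for Cascade Data

### 3.1 Edges and Hazards

A trace orients each edge towards its later endpoint. The in-degree of a vertex in this orientation is its hazard at the moment of infection. This gives the following identity.

**Proposition 1.** *If $G$ is connected then, for any source,*
$$|E|=\sum_v\lambda_v(T_v)\quad\text{almost surely},\qquad\text{and}\qquad |E|=\sum_v\mathbb E\int_0^{T_v}\lambda_v(t)^2\,dt.\tag{3.1}$$

Thus, to count edges it is enough to approximate the hazards in mean square. It does not matter if a neighbour of $v$ is confused with another vertex that is infected at similar times.

### 3.2 Empirical Equations

For each $v$, define an observable vector $b_v$ and matrix $Q_v$ by
$$b_v(u)=\frac1m\sum_{i=1}^m\mathbf 1\{T^i_u<T^i_v\},\qquad Q_v(u,w)=\frac1m\sum_{i=1}^m\big(T^i_v-\max\{T^i_u,T^i_w\}\big)_+.\tag{3.2}$$
The matrix $Q_v$ is the average of $\int_0^{T_v}X(t)X(t)^\top dt$ over the traces, so it is positive semidefinite. Taking $\phi=X_u$ in (2.1) shows that $b_v-Q_va_v$ has mean zero. Its fluctuations are bounded independently of the degrees and of the duration of the cascades.

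**Proposition 2.** *Let $G$ be connected, and let each source be chosen arbitrarily, possibly depending on earlier traces. Let $\gamma,\delta\in(0,1)$ and $m\ge4\gamma^{-2}\log(2n^2/\delta)$. With probability at least $1-\delta$,*
$$\max_v\|b_v-Q_va_v\|_\infty\le\gamma.\tag{3.3}$$

## 4 The Hazard-Energy Statistic

We now estimate the contribution of each vertex to (3.1).

**Definition 3.** The *hazard energy* of $v$ at tolerance $\gamma$ is
$$\widehat h_v=\max_{\theta\in[0,1]^n}\big\{2\theta\cdot b_v-\theta^\top Q_v\theta-2\gamma\|\theta\|_1\big\}.\tag{4.1}$$

The objective is the penalized least-squares contrast for additive hazards [Gaïffas and Guilloux, 2012]. We keep its optimal value and discard the maximizer, as Yu and Bien [2019] do to estimate the noise variance in linear regression. As in their analysis, no eigenvalue condition is needed.

Let $\bar h_v=a_v\cdot b_v$ be the average in-degree of $v$ over the traces. It is not observed.

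**Proposition 4.** *If (3.3) holds then, for every $v$,*
$$-3\gamma d_v\le\widehat h_v-\bar h_v\le\gamma d_v .$$

The error may be larger than $\bar h_v$ at a given vertex. However, $\sum_vd_v=2\sum_v\bar h_v$, so the total relative error is small.

## 5 Estimation of Degree Moments via Hazard Energy

### 5.1 Theoretical Analysis

#### Technical Conditions

**a) *Connectivity:*** $G$ is connected. There is no restriction on its degrees.

**b) *Arbitrary sources:*** each source may be any vertex, and may depend on earlier traces.

**c) *Uniform sources:*** the sources are independent and uniform on $[n]$.

Our upper bounds hold under b), and our lower bounds hold even under c). We begin with the number of edges.

**Theorem 5 (Number of edges).** *Assume a) and b). Let $\varepsilon,\delta\in(0,1)$, $\gamma=\varepsilon/6$ and $m\ge144\,\varepsilon^{-2}\log(2n^2/\delta)$. With probability at least $1-\delta$,*
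$$\Big|\sum_v\widehat h_v-|E|\Big|\le\varepsilon|E|.$$

For $s<1$, the moment $M_s$ is governed by the lower-degree endpoints of the edges. A cascade tends to reach a high-degree vertex before its low-degree neighbours, so the in-degrees still capture a constant share of $M_s$.

**Theorem 6 (Moments below one).** *For each $s\in(0,1)$ there are constants $\gamma_s,\kappa_s,C_s$ with the following property. Assume a) and b), let $\gamma=\gamma_s$, and let $m\ge C_s\log(n/\delta)$. With probability at least $1-\delta$, the sum $\sum_v\widehat h_v^{\,s}$ is within a factor $\kappa_s$ of $M_s$.*

### 5.2 Estimation Procedure

The procedure has three steps. **1)** Compute $b_v$ and $Q_v$ from (3.2). **2)** Solve the $n$ concave quadratic programs (4.1). **3)** Return $\sum_v\widehat h_v$ for the number of edges, or $\sum_v\widehat h_v^{\,s}$ for $M_s$.

Since $d_v\ge1$, solving each program to additive accuracy $\gamma$ changes only the constants. The procedure therefore runs in polynomial time, and it needs no bound on the degrees.

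## 6 Lower Bounds

### 6.1 Moments Above One

The range $s\le1$ cannot be extended.

**Theorem 7 (Moments above one).** *For every $s>1$ there is $a>0$ such that, for all large $n$ and under a) and c), no estimator using at most $n^a$ traces approximates $M_s$ within a factor $n^a$.*

In the construction, pendant vertices are either spread over a clique or concentrated on a small part of it. They are hidden among many other pendant vertices, whose parents have low degree and are infected just before the clique.

### 6.2 The Degree Sequence

The next result hides a single vertex that is adjacent to half of the graph.

**Theorem 8 (A hidden hub).** *Let $n$ be large, and let $0<\eta\le1/24$ satisfy $\eta^4n\ge\log^4n$. There are connected graphs $G,G'$ on $[n]$, differing only in the edges at one vertex $z$, such that:*

- *i) $z$ has degree at least $n/2$ in $G$, while $G'$ has maximum degree at most $12\eta n$;*
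- *ii) under c), if $m\le c\,\eta^4n/\log^4n$, the laws of $m$ traces on $G$ and on $G'$ are within total variation distance $1/4$.*

The obstacle is that extra neighbours make $z$ infected earlier, which can be seen in every trace. We therefore give $z$ many slowly infected neighbours in $G$, and fewer but faster ones in $G'$. Their numbers are chosen so that the two hazards of $z$ have expansions agreeing to order about $\log n$. This is a form of the moment-matching method of Lepski et al. [1999].

**Corollary 9.** *Fix $\kappa>1$, and assume a) and c). Estimating any of the following within a factor $\kappa$ has trace complexity between $\Omega(n/\log^4n)$ and $O(n\log n)$: the degree of a prescribed vertex, the maximum degree, or all entries of the sorted degree sequence. For fixed $s>3$, estimating $M_s$ within a factor $\kappa$ requires $\Omega(n^{1-4/(s+1)}/\log^4n)$ traces.*

The upper bound is that of Abrahao et al. [2013], whose algorithm is thus optimal up to logarithmic factors. The corollary concerns multiplicative guarantees such as theirs, and not additive approximations of the degree histogram. We leave open the exact exponent for finite $s>1$, and whether the factor $\log n$ in Theorem 5 is necessary.

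# Appendix

## A Proofs and Derivations

### A.1 Proofs of Section 3: Stein Equations

#### Proof of Proposition 1

The infection times are almost surely finite and distinct. Hence $\sum_v\lambda_v(T_v)$ counts each edge once, at its later endpoint. The source contributes zero, so the second identity follows from (2.1) with $\phi=\lambda_v$. ∎

#### Proof of Proposition 2

The $u$-th entry of $b_v-Q_va_v$ is the average over the traces of
$$\zeta=\mathbf 1\{T_u<T_v\}\Big(1-\int_{T_u}^{T_v}\lambda_v(t)\,dt\Big).$$
Condition on the earlier traces and on the current cascade up to time $T_u$. On $\{T_u<T_v\}$, the integral is $\mathrm{Exp}(1)$ by Lemma 10. Thus, for $|x|\le1/2$, the conditional mean of $e^{x\zeta}$ is either $1$ or $e^x/(1+x)$, and both are at most $e^{x^2}$. Markov's inequality with $x=\pm\gamma/2$ shows that the entry exceeds $\gamma$ in absolute value with probability at most $2e^{-m\gamma^2/4}$. Take a union bound over $(u,v)$. ∎

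### A.2 Proofs of Section 4: The Hazard-Energy Statistic

#### Proof of Proposition 4

Drop the index $v$ and put $e=b-Qa$. The objective in (4.1) equals
$$a^\top Qa-(\theta-a)^\top Q(\theta-a)+2\theta\cdot e-2\gamma\|\theta\|_1.$$
Since $Q$ is positive semidefinite and $\|e\|_\infty\le\gamma$, this is at most $a^\top Qa=\bar h-a\cdot e\le\bar h+\gamma d$. At $\theta=a$ it equals $\bar h+a\cdot e-2\gamma d\ge\bar h-3\gamma d$. ∎

### A.3 Proofs of Section 5: Estimation of Degree Moments

#### Proof of Theorem 5

By Proposition 2, (3.3) holds with probability at least $1-\delta$. Sum Proposition 4 over $v$, using $\sum_v\bar h_v=|E|$ and $\sum_vd_v=2|E|$. The error is at most $6\gamma|E|$. ∎

#### Proof of Theorem 6

Define $L$ by $L^s=48/(1-2^{-s})$. For one trace, let $Z=\sum_v\lambda_v(T_v)d_v^{s-1}$, so that $0\le Z\le M_s$. We claim that, for every source,
$$\mathbb EZ\ge M_s/(16L).\tag{A.1}$$

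Assume the claim and take $\gamma=1/(128L)$. By Proposition 2 and the Azuma–Hoeffding inequality, with probability at least $1-\delta$ both (3.3) and
$$\sum_v\bar h_vd_v^{s-1}\ge\Big(\frac1{16L}-\gamma\Big)M_s$$
hold. Then $0\le\widehat h_v\le2d_v$, and Proposition 4 gives
$$2M_s\ge\sum_v\widehat h_v^{\,s}\ge\frac12\sum_v\widehat h_vd_v^{s-1}\ge\frac12\Big(\frac1{16L}-4\gamma\Big)M_s=\frac{M_s}{64L}.$$

It remains to prove (A.1). Write each edge as $(u,w)$ with $d_w\le d_u$, and give it weight $d_w^{s-1}$. The total weight is at least $M_s/2$, because $M_s=\sum_{(u,w)}(d_u^{s-1}+d_w^{s-1})$. Let $r(w)$ be the power of two with $r(w)/2<d_w\le r(w)$. Call the edge *unbalanced* if $r(w)\le d_u/L$, and *balanced* otherwise.

A balanced edge has $d_u\le2Ld_w$, so it contributes at least $1/(2L)$ times its weight to $Z$. This proves (A.1) if the balanced edges have total weight at least $M_s/8$. We may therefore assume that the unbalanced edges have total weight at least $3M_s/8$. Each of them contributes its full weight unless $T_w<T_u$.

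Fix $u$ and a power of two $r\le d_u/L$. Let $W$ be the set of neighbours $w$ of $u$ with $r(w)=r$, and let $N(t)$ count the infected vertices of $W$. The process $N$ starts at $0$ or $1$ and jumps at rate at most $r|W|$. Also $N(t)\le\lambda_u(t)$ for almost every $t$. Hence
$$\mathbb E\big[N(T_u)(N(T_u)-1)\big]\le2r|W|\,\mathbb E\int_0^{T_u}N(t)\,dt\le2r|W|,$$
where the last step is (2.1) with $\phi=1$. It follows that
$$\mathbb EN(T_u)\le1+\sqrt{2r|W|}\le|W|/4+3r.$$
The edges from $u$ to $W$ have weights in $[r^{s-1},2r^{s-1}]$. Their expected lost weight is thus at most half their total weight plus $6r^s$. By the choice of $L$, the sum of $6r^s$ over powers of two $r\le d_u/L$ is at most $d_u^s/8$. Summing over $u$ gives $\mathbb EZ\ge3M_s/16-M_s/8=M_s/16$. ∎

### A.4 Proofs of Section 6: Lower Bounds

#### Proof of Theorem 7

Fix an integer $\ell$ with $\ell+1\ge(3s-1)/(s-1)$. Implied constants may depend on $s$. Put
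$$q=\lfloor n^{1/(\ell+1)}\rfloor,\qquad k=\lfloor\sqrt{n/q}\rfloor,\qquad R=\lfloor q^{1/3}\rfloor,\qquad j=\lceil k/R\rceil,$$
and suppose that $m\le R$.

**Construction.** Let $D$ be the graph on $[q]^\ell$ in which two vertices are adjacent when they differ in exactly one coordinate. Let $K$ be a clique on $k$ further vertices. Join $D$ to $K$ by $\lfloor\sqrt q\rfloor$ disjoint edges, called links.

The remaining $N=n-q^\ell-k=(1-o(1))n$ vertices are leaves. Set $\alpha=k^2/N=O(1/q)$. Draw $u_1,\dots,u_j$ independently and uniformly from $K$. Given these, each leaf independently chooses its only neighbour, its *parent*, from $\mu_0$ under the first hypothesis and from $\mu_1$ under the second, where
$$\mu_0=(1-\alpha)\mathrm{Unif}(D)+\alpha\,\mathrm{Unif}(K),\qquad \mu_1=(1-\alpha)\mathrm{Unif}(D)+\frac\alpha j\sum_{l=1}^j\delta_{u_l}.$$
Both random graphs are connected.

**Separation.** Under $\mu_0$, the expected number of leaves is at most $2q$ at a vertex of $D$, and equals $k$ at a vertex of $K$. By Chernoff's bound, with probability $1-o(1)$ all degrees are $O(q)$ in $D$ and $O(k)$ in $K$. Then
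$$M_s=O(nq^{s-1}+k^{s+1})=O(k^{s+1}),$$
where we used $q^{(3s-1)/(s-1)}\le n$. Under $\mu_1$, with probability $1-o(1)$ at least $k^2/2$ leaves attach to at most $j$ vertices. By convexity,
$$M_s\ge j^{1-s}(k^2/2)^s=\Omega(R^{s-1}k^{s+1}).$$

**Timing.** Reveal the sources, the parents of those sources that are leaves, and, in all $m$ cascades, the delays on these pendant edges and on all edges within $D\cup K$. With probability at least $1-m(k/n+\alpha)=1-o(1)$, no source lies in $K$ or has its parent there. On this event, the revealed data have the same law under both hypotheses and are independent of $u_1,\dots,u_j$. They determine all infection times in $D\cup K$ and those of the source leaves.

Put $\tau=16\ell\log n/q$ and $\tau'=16\log n/k$. Any two vertices of $D$ are joined through at most $\ell$ cliques of size $q$. By Lemma 11 and a union bound, with probability $1-o(1)$ all passage times are at most $\tau$ within $D$ and at most $\tau'$ within $K$, in every cascade. The smallest link delay lies in $(\tau,1/(2R))$ in every cascade, except with probability at most
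$$m\big(\sqrt q\,\tau+e^{-\lfloor\sqrt q\rfloor/(2R)}\big)=o(1).$$
Fix revealed data with all these properties, and let $\sigma^i$ be the first infection time in $K$ in cascade $i$. Since $\tau\le1/(2R)$ for large $n$,
$$0\le\sigma^i-T^i_x\le1/R\quad(x\in D),\qquad 0\le T^i_u-\sigma^i\le\tau'\quad(u\in K).\tag{A.2}$$

**Indistinguishability.** The vector of $m$ infection times of an unrevealed leaf with parent $x$ has density
$$f_x(t)=\prod_{i=1}^me^{-(t_i-T^i_x)}\mathbf 1\{t_i>T^i_x\}.$$
Given $u_1,\dots,u_j$, these vectors are independent across leaves. Their common density is $P_0=\sum_x\mu_0(x)f_x$ or $P_1=\sum_x\mu_1(x)f_x$.

Let $g$ be the density obtained from $f_x$ by replacing each $T_x^i$ with $\sigma^i$. By (A.2), $f_x\ge g/e$ for $x\in D$, so $P_0\ge g/(2e)$. For $u\in K$, the support of $f_u$ lies in that of $g$, and
$$\int\frac{(f_u-g)^2}{g}=\exp\Big(\sum_i(T^i_u-\sigma^i)\Big)-1\le2m\tau'.$$
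Now $(P_1-P_0)/\alpha$ is a centred average of $j$ independent functions $f_{u_l}$. Averaging over $u_1,\dots,u_j$ gives
$$N\,\mathbb E\chi^2(P_1\|P_0)\le\frac{4eN\alpha^2m\tau'}{j}=O(\alpha Rm\log n)=O(q^{-1/3}\log n).$$
Kullback–Leibler divergence is additive and bounded by $\chi^2$. By Pinsker's inequality, the laws of the traces under the two hypotheses are at total variation distance $o(1)$.

Choose $a>0$ such that $n^a\le R$ and $n^{2a}=o(R^{s-1})$. An estimator within a factor $n^a$ would identify each hypothesis with probability $2/3-o(1)$, a contradiction. ∎

#### Proof of Theorem 8

**Construction.** Let $J=\lceil\log_2n\rceil$, and define
$$p_0=\frac{\eta}{16J^2},\qquad p_j=\frac{j^2}{16J^2}\quad(1\le j\le J),\qquad c_j=\frac{\prod_{l\ne0}|p_l-p_0|}{\prod_{l\ne j}|p_l-p_j|},$$
where $l$ ranges over $0,\dots,J$. Then $c_0=1$ and, for $j\ge1$,
$$c_j=\prod_{l\ge1,\,l\ne j}\frac{l^2-\eta}{|l^2-j^2|}\le\frac{2(J!)^2}{(J-j)!\,(J+j)!}\le2.$$
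Set $n_0=\lfloor(1-6\eta)n\rfloor$, $n_j=\lfloor n_0p_0c_j/p_j\rfloor$ and $k=n-1-\sum_{j=0}^Jn_j$. Since $n_j\le2\eta n/j^2$ for $j\ge1$, we have
$$n_0\ge n/2,\qquad\sum_{j\ge1}n_j\le4\eta n,\qquad\eta n\le k\le6\eta n,\qquad\nu:=\sum_{j=0}^Jn_jp_j\le(2J+1)np_0\le k/4.$$

Take a clique $K$ of size $k$, called the core, and a vertex $z$ adjacent to all of $K$. Add disjoint sets $V_0,\dots,V_J$ of *outer* vertices, with $|V_j|=n_j$. Join each $w\in V_j$ to each core vertex independently with probability $p_j$. To obtain $G$, also join $z$ to all $V_j$ with $j$ even. To obtain $G'$, join it instead to all $V_j$ with $j$ odd.

Write $r=kp_0$, and note that $r\ge c\sqrt n$ by the assumption on $\eta$. Let $\mathcal G$ be the event that every outer vertex has at least $r/2$ core neighbours and every core vertex has at most $k$ outer neighbours. Chernoff's bound gives $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, both graphs are connected and i) holds.

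Let $H$ be the functional in Lemma 12. Taking expectation over the random edges and one cascade on $G$, we will prove
$$\mathbb E[H\mathbf 1_{\mathcal G}]\le Cn/r^2.\tag{A.3}$$
Since $n/r^2\le C\log^4n/(\eta^4n)$, some realization in $\mathcal G$ then satisfies ii), by Lemma 12. Only $z$ and the outer vertices contribute to $H$.

**Step 1: conditional hazards.** Let $\mathcal F_t$ be generated by the infections up to time $t$, with the random edges kept hidden. Let $I(t)$ count the infected core vertices, and put
$$B(t)=\int_0^tI(t')\,dt',\qquad y_u(t)=1-e^{-(t-T_u)_+},\qquad\Psi_t(x)=\prod_{u\in K}\big(1-xy_u(t)\big).$$
Note that $\sum_{u\in K}y_u(t)\le B(t)$.

Regard an absent edge as having infinite delay. Given $\mathcal F_t$, if $w\in V_j$ is uninfected, its delays to the core vertices $u$ are independent, each conditioned only to exceed $(t-T_u)_+$. Hence the number $L_w(t)$ of its infected core neighbours is a sum of independent Bernoulli variables, with mean
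$$\alpha_j(t)=\sum_{u\in K:\,T_u\le t}\frac{p_j(1-y_u(t))}{1-p_jy_u(t)}\le p_jI(t).\tag{A.4}$$
Before $T_z$, this is the $\mathcal F_t$-intensity of $w$. Moreover, $S_j(t):=\exp(-\int_0^t\alpha_j)=\Psi_t(p_j)$.

Let $N_j(t)$ count the infected vertices of $V_j$. Up to time $T_z$, the process
$$\mathcal M_j(t)=N_j(t)-N_j(0)-\int_0^t(n_j-N_j)\alpha_j$$
is a martingale whose predictable variation is at most $n_jp_jB(t)$. Differentiating $(n_j-N_j)/S_j$ gives
$$N_j(t)=n_j(1-S_j(t))+N_j(0)S_j(t)+S_j(t)\int_0^t\frac{d\mathcal M_j}{S_j}.\tag{A.5}$$
Since $S_j$ is nonincreasing, integration by parts bounds the last term in absolute value by $2\mathcal M_j^*(t)$, where $\mathcal M_j^*(t)=\sup_{t'\le t}|\mathcal M_j(t')|$.

**Step 2: cancellation.** The hazards of $z$ in the two graphs differ by $F(t)=\sum_j(-1)^jN_j(t)$. Consider the polynomial
$$g(x)=\frac{1-\Psi_t(x)}x=-\int_0^1\Psi_t'(xx')\,dx'.$$
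On $[0,1]$ we have $|\Psi_t^{(l)}|\le B(t)^l$, so $|g^{(J)}|\le B(t)^{J+1}/(J+1)$.

Up to sign, $\sum_j(-1)^jc_jg(p_j)$ equals $\prod_{l\ge1}(p_l-p_0)$ times the divided difference $g[p_0,\dots,p_J]$. The latter is at most $\sup_{[0,1]}|g^{(J)}|/J!$ in absolute value. Since every $p_l\le1/16$,
$$\Big|n_0p_0\sum_j(-1)^jc_jg(p_j)\Big|\le n\,16^{-(J+1)}\frac{B(t)^{J+1}}{(J+1)!}\le e^{B(t)/4}.$$
The expression inside the absolute value is $\sum_j(-1)^jn_j(1-S_j(t))$, up to an error of at most $J$ from rounding the $n_j$. By (A.5), for $t\le T_z$,
$$|F(t)|\le\Phi(t):=1+J+e^{B(t)/4}+2\sum_j\mathcal M_j^*(t).\tag{A.6}$$

**Step 3: the contribution of $z$.** For $1\le i\le k$, let $\tau_i$ be the smaller of $T_z$ and the first time that $I\ge i$. Put $\tau_{k+1}=T_z$. The interval $[\tau_i,\tau_{i+1})$ ends at rate at least $i(k-i+1)$, because $K\cup\{z\}$ is a clique. Thus every nonnegative, nondecreasing adapted process $\phi$ satisfies
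$$\mathbb E\int_{\tau_i}^{\tau_{i+1}}\phi(t)\,dt\le\frac{\mathbb E\phi(\tau_{i+1})}{i(k-i+1)}.\tag{A.7}$$
(Outside $\mathcal G$ the source may be isolated, in which case these intervals are empty.) Taking $\phi=1$ gives
$$\mathbb EB(\tau_{i+1})\le\beta_i:=\sum_{l=1}^i\frac1{k-l+1}.$$
We have $k\beta_i\le2i$ for $i\le k/2$, and $k\beta_i\le CJi$ for all $i$.

Since $B(T_z)\le\int_0^{T_z}\lambda_z$, Lemma 10 gives $\mathbb Ee^{B(T_z)/2}\le2$. By the Cauchy–Schwarz and Doob inequalities,
$$\mathbb E\Phi(\tau_{i+1})^2\le C(J^2+J\nu\beta_i)\le CJ^2i.$$
On $[\tau_i,\tau_{i+1})$ both hazards of $z$ are at least $i$, so its integrand in $H$ is at most $\Phi^2/i$. Before $\tau_1$ only the source is infected, so the integrand is at most $1$; on $\mathcal G$, this period has expected length at most $2/r$. By (A.7), the contribution of $z$ to (A.3) is at most
$$\frac2r+CJ^2\sum_{i=1}^k\frac1{i(k-i+1)}\le\frac2r+\frac{CJ^3}k\le\frac{Cn}{r^2}.$$

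**Step 4: $z$ is rarely early.** We will use that a sum $Y$ of independent Bernoulli variables with mean $\mu>0$ satisfies
$$\mathbb E\frac1{1+Y}=\int_0^1\mathbb Ex^Y\,dx\le\int_0^1e^{-\mu(1-x)}\,dx\le\frac1\mu.\tag{A.8}$$
For $z$ to be infected before every core vertex, it must be the source, or the first vertex infected by an outer source. By (A.8), this has probability at most $1/n+1/r\le2/r$.

For $1\le l\le k/2$, we have $\lambda_z\le l+\sum_jN_j$ on $[\tau_l,\tau_{l+1})$, and $\mathbb E\sum_jN_j(\tau_{l+1})\le1+\nu\beta_l\le1+l/2$. By (A.7), the probability that $z$ is infected while $I=l$ is at most $5/k$. Therefore
$$\mathbb P\big(T_z<\infty,\ I(T_z)\le i\big)\le\frac2r+\frac{5i}k\qquad(0\le i\le k),\tag{A.9}$$
the case $i>k/2$ being trivial.

**Step 5: the outer vertices.** The two hazards of an outer vertex $w\in V_j$ agree until $T_z$. Afterwards they are $L_w$ and $L_w+1$ in some order, so the integrand is at most $1/(L_w+1)$. Let $\sigma$ and $\sigma'$ be the first and last infection times in the core. We consider three periods.

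After $\sigma'$, on $\mathcal G$, the integrand and the expected remaining time until $T_w$ are both at most $2/r$. This contributes at most $4/r^2$.

The period between $\sigma+1$ and $\sigma'$ contributes at most $\int_1^\infty ek\,e^{-kt/4}dt\le C/r^2$, by Lemma 11.

Finally, suppose that $T_z<t<\min\{\sigma',\sigma+1\}$. Then (A.4) gives $\alpha_j(t)\ge p_0I(t)/e$. By (A.8), on $\{T_w>t\}$,
$$\mathbb E\Big[\frac1{L_w(t)+1}\,\Big|\,\mathcal F_t\Big]\le\frac{2e}{p_0(I(t)+1)},$$
which is also true when $I(t)=0$. After $T_z$, the time spent with $I=i<k$ has conditional mean at most $1/((i+1)(k-i))$, and it is zero unless $I(T_z)\le i$. Dropping $\mathbf 1_{\mathcal G}$ and using (A.9), this period contributes at most
$$\sum_{i=0}^{k-1}\Big(\frac2r+\frac{5i}k\Big)\frac{2e}{p_0(i+1)^2(k-i)}\le\frac C{r^2}+\frac{CJ}{k^2p_0}\le\frac C{r^2}.$$
Summing over the outer vertices and adding Step 3 proves (A.3). ∎

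#### Proof of Corollary 9

Theorem 4.6 of Abrahao et al. [2013] states that $O(\varepsilon^{-2}\log(1/\delta))$ traces started at $v$ yield a $(1\pm\varepsilon)$ approximation of $d_v$ with probability at least $1-\delta$. With $O(n\log n)$ uniform sources, Chernoff's bound and a union bound give this for all vertices simultaneously. The three upper bounds follow.

For the lower bounds, apply Theorem 8 with $\eta=1/(25\kappa^2)$. Both the degree of $z$ and the maximum degree differ between $G$ and $G'$ by a factor greater than $\kappa^2$. A successful estimator would force a total variation distance of at least $1/3$.

Finally, every edge of $G'$ meets $K\cup\{z\}$, so
$$M_s(G')\le2(k+1)(12\eta n)^s,\qquad M_s(G)\ge(n/2)^s.$$
The ratio exceeds $\kappa^2$ when $\eta$ is a small enough constant multiple of $n^{-1/(s+1)}$. For $s>3$ and large $n$, this choice is admissible in Theorem 8. ∎

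## B Known Identities

The first fact is the time-change theorem for a single event [Meyer, 1971].

**Lemma 10.** *Let $\sigma$ be a stopping time of a cascade on a connected graph. Given the history up to $\sigma$, on $\{\sigma<T_v\}$ the variable $\int_\sigma^{T_v}\lambda_v(t)\,dt$ is $\mathrm{Exp}(1)$. On an arbitrary graph, it is stochastically dominated by $\mathrm{Exp}(1)$.*

The second is the usual bound on the flooding time of a clique; see Janson [1999].

**Lemma 11.** *A cascade on a clique of size $q\ge2$ lasts longer than $t$ with probability at most $eq\,e^{-qt/4}$.*

*Proof.* The duration is a sum of independent exponential variables with rates $i(q-i)$, $1\le i<q$. Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, its moment generating function at $q/4$ is at most $\exp\big(\sum_i\frac{q}{2i(q-i)}\big)\le eq$. Apply Markov's inequality. ∎

The third is a version of the Hellinger-process bound of Kabanov et al. [1986].

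**Lemma 12.** *Let $G,G'$ be connected graphs on $[n]$, with uniform sources. Let $\lambda_v,\lambda'_v$ be their hazards evaluated on the same trace, and put*
$$H=\sum_v\int_0^{T_v}\Big(\sqrt{\lambda_v(t)}-\sqrt{\lambda_v'(t)}\Big)^2dt,\qquad x=m\,\mathbb E_GH.$$
*The laws of $m$ independent traces on $G$ and on $G'$ are within total variation distance $\sqrt{2x}+2x$.*

*Proof.* Run the cascades one after another, and let $H_t$ be the accumulated functional. Let $Z_t$ be the density, up to time $t$, of the absolutely continuous part of the law under $G'$ with respect to the law under $G$. It is multiplied by $\lambda_v'/\lambda_v$ when $v$ is infected. Between infections, its logarithmic derivative is the sum of $\lambda_v-\lambda_v'$ over uninfected $v$. Consequently $\sqrt{Z_t}+\frac12\int_0^t\sqrt Z\,dH$ is a local martingale under $G$.

Let $\tau$ be the first time that $Z>4$. The stopped process $Z$ is bounded by $4n$, and optional stopping gives $1-\mathbb E_G\sqrt{Z_\tau}\le x$. The stopped laws $P,P'$ therefore satisfy $\int(\sqrt{dP}-\sqrt{dP'})^2\le2x$, so their total variation distance is at most $\sqrt{2x}$. Also,
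$$\mathbb P_G(\tau<\infty)\le\mathbb E_G(\sqrt{Z_\tau}-1)^2\le2x.$$
The intersection of any event with $\{\tau=\infty\}$ is determined by the stopped process, and the bound follows. ∎
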